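# A square-root threshold on the number of grid cells for intensity estimation from counts of points on Poisson streets

Claude

*Autonomous unpublished manuscript*

**Short title.** Counts of points on random streets

## Abstract

Artis, Choiruddin, Coeurjolly and Letué reduce penalized intensity estimation to a Poisson regression of area counts. For weakly correlated patterns and a fixed number of covariates they obtain the rate $\mu^{-1/2}$, where $\mu$ is the mean number of points. We determine what such counts can achieve when the points lie on unobserved streets. The streets form an isotropic Poisson line process of known intensity. The intensity of the points is log-linear in a fixed number of covariates, which are area averages of smooth fields varying at the scale of the window. As the areas are refined, the Poisson regression converges only at rate $\mu^{-1/4}$, however many areas there are. On a square grid with at most $\mu^{1/2-\varepsilon}$ cells, we prove that no estimator based on the counts has a better rate. With at least $\mu^{1/2+\varepsilon}$ cells, we construct one that converges at rate $\mu^{-1/2}$. It is asymptotically as efficient as if the street map and the exact locations were known. The minimax rate thus jumps when the cells outnumber the streets.

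**keywords:** aggregated data; composite likelihood; Fisher information; minimax lower bound; Poisson line Cox process; Radon transform.

## 1 Introduction

Shops and bank branches open along streets, so two distant branches can be dependent because one road serves both. Socio-economic covariates, on the other hand, are released by administrative area. Artis et al. (2025) meet this situation in their study of French banks. Their Proposition 1 shows that, when the covariates are constant on each of $J$ areas, the Poisson composite likelihood uses only the $J$ counts. Their Theorem 1 gives the sparse group Lasso estimator of $p$ coefficients the rate $\sqrt{p/\mu}$, provided in particular that the integrated pair correlation is $O(\mu)$. Their conclusion notes that the street network has been left out.

Does the rate survive when the streets are put back? If it does not, is the loss due to the composite likelihood or to the reduction to counts? How many areas are needed to avoid it?

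We answer these questions for the Poisson line Cox process with known street intensity and a fixed number of smooth large-scale covariates. The Poisson likelihood slows down to $\mu^{-1/4}$. On a square grid with $J\le\mu^{1/2-\varepsilon}$, this rate cannot be improved from the counts. With $J\ge\mu^{1/2+\varepsilon}$, the counts are asymptotically as informative as the complete data, and the whole loss is due to the estimator.

## 2 Literature review and research questions

Regularized Poisson likelihoods have been studied under weak dependence by Choiruddin et al. (2018, 2023). The quasi-likelihood of Guan et al. (2015) improves on the Poisson likelihood and is optimal among first-order estimating equations. These works do not give lower bounds over all estimators.

Poisson lines are a standard model for roads (Baccelli et al., 1997; Choi and Baccelli, 2018). The length they leave in a window has a variance that grows faster than the area (Heinrich et al., 2006). Møller et al. (2016) fit Poisson line cluster processes to exact locations, and Klatt and Last (2020) reconstruct Poisson hyperplanes from their exact intersection points. Jiang and Bolin (2026) model aggregated events on a known street network. To our knowledge, the information carried by counts when the network is hidden has not been determined.

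Two hypotheses guide the paper. The **first** is that, with fewer areas than streets, the streets act as a noise that no method can remove. The **second** is that, with more areas than streets, they can be counted and their effect subtracted.

## 3 Methodologies

The analysis has two parts.

(a) *Lower bound.* We bound the Fisher information of the vector of street lengths per cell, whose dimension may be almost the number of streets. We split the streets into independent batches and obtain two inequalities that improve under iteration. Integration by parts through displacement of Poisson points goes back to Bismut (1983). Bounding the information of a sum through its summands goes back to Stam (1959).

(b) *Efficient estimation.* We locate and count the streets with strip statistics, which are related to ridgelets (Candès, 1999) and to the line detectors of Arias-Castro et al. (2005). The location errors are individually too large to be ignored, and we show that they cancel. The last step is a Newton iteration with Le Cam's discretization.

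Section 4 introduces the model and Section 5 treats the composite likelihood. Section 6 states and discusses the two theorems. The proofs are in Appendices A–C.

## 4 Point processes on random streets

### 4.1 Background and notation

Let $W=[-1/2,1/2]^2$ and $u_\theta=(\cos\theta,\sin\theta)^\top$. A line is written $L=(\theta,s)=\{x:x^\top u_\theta=s\}$ with $\theta\in[0,\pi)$, and $\mathrm dL=\mathrm d\theta\,\mathrm ds/\pi$. The Radon transform and its adjoint are
$$Rf(L)=\int_Lf,\qquad R^*\phi(x)=\frac1\pi\int_0^\pi\phi(\theta,x^\top u_\theta)\,\mathrm d\theta.$$
We use the classical identities
$$\int Rf\,\mathrm dL=\int f,\qquad \int Rf_1\,Rf_2\,\mathrm dL=\frac1\pi\iint\frac{f_1(x)f_2(y)}{\|x-y\|}\,\mathrm dx\,\mathrm dy.\tag{1}$$
In particular $\int(Rf)^2\mathrm dL\le C\|f\|_2^2$ if $f$ is supported in $W$. Let $\mathcal Uf$ be one half of the Hilbert transform of $Rf$ in the variable $s$. For $f\in C_c^\infty(\mathbb R^2)$, Radon's inversion formula (Helgason, 1999) and Plancherel's theorem give
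$$f=R^*(\partial_s\mathcal Uf),\qquad\int(\partial_s\mathcal Uf)^2\,\mathrm dL\le C\|f\|_2\|\nabla f\|_2.\tag{2}$$

We also need three facts about a Poisson process $\Pi$ with intensity measure $\nu$. The first two are in Last and Penrose (2017) and the third is in Reynaud-Bouret (2003).

- *Mecke formula:* $\mathrm E\sum_{x\in\Pi}F(x,\Pi)=\int\mathrm EF(x,\Pi\cup\{x\})\,\nu(\mathrm dx)$ whenever the right side converges absolutely.
- *Poincaré inequality:* $\mathrm{Var}\,F(\Pi)\le\int\mathrm E\{F(\Pi\cup\{x\})-F(\Pi)\}^2\nu(\mathrm dx)$ for square integrable $F(\Pi)$.
- *Bernstein inequality:* $\sum_{x\in\Pi}f(x)$ deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2\int f^2\mathrm d\nu+2t\|f\|_\infty/3)\}$.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large enough.

### 4.2 The model

The streets form a Poisson process $\Phi$ with known intensity $n\,\mathrm dL$. Given $\Phi$, the pattern $\mathbf X$ is a Poisson process on the streets in $W$, with $n\exp\{\beta^\top\mathbf z(x)\}$ points per unit length. This is the rescaled picture of a network of unit intensity seen in a square of side $n$. The intensity of $\mathbf X$ is
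$$\rho(x;\beta)=n^2\exp\{\beta^\top\mathbf z(x)\},\qquad\text{so that}\quad\mu=\int_W\rho\asymp n^2.$$
The number of streets meeting $W$ is thus of order $n\asymp\sqrt\mu$.

The window is partitioned into areas $\mathcal A_1,\dots,\mathcal A_J$ of positive measure, which depend on $n$. Only the counts $N_j=\#(\mathbf X\cap\mathcal A_j)$ are observed, and their joint law is denoted by $\mathrm P_\beta$. We assume throughout:

**($\mathcal S$.1)** The field $\zeta:\mathbb R^2\to\mathbb R^p$ is fixed, $C^\infty$ and compactly supported, and its components are linearly independent on $W$. On $\mathcal A_j$, the covariate $\mathbf z$ equals the average $\mathbf z_j$ of $\zeta$ over $\mathcal A_j$. The parameter $\beta$ lies in a fixed closed ball $\mathcal B$.

**($\mathcal S$.2)** The largest diameter of the areas tends to zero.

Conditioning on $\Phi$ gives
$$\mathrm{Var}\sum_{x\in\mathbf X}f(x)=\int_Wf^2\rho+n^{-1}\int\{R(f\rho)\}^2\,\mathrm dL.\tag{3}$$
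By (1), the pair correlation is $1+(\pi n\|x-y\|)^{-1}$. The double integral that Artis et al. assume to be $O(\mu)$ is here of order $\mu^{3/2}$, so their theorem does not apply.

## 5 Parametric intensity estimation

The Poisson composite likelihood and its sparse group Lasso version are
$$\ell(\beta)=\sum_jN_j\,\beta^\top\mathbf z_j-\int_W\rho(x;\beta)\,\mathrm dx,\qquad Q(\beta)=\mu^{-1}\ell(\beta)-\sum_g\lambda^g\|\beta^g\|-\sum_l\lambda_l|\beta_l|.$$
With $\mathbf f=\zeta e^{\beta^\top\zeta}\mathbf 1_W$, put $\mathbf H=\int\mathbf f\zeta^\top$ and $\mathbf V=\int R\mathbf f\,(R\mathbf f)^\top\mathrm dL$. Both matrices are positive definite, the second because $R$ is injective.

**Proposition 1.** *Assume ($\mathcal S$.1)–($\mathcal S$.2).*

*(i) The maximizer $\hat\beta_{\rm no}$ of $\ell$ satisfies $\sqrt n(\hat\beta_{\rm no}-\beta)\to\mathcal N(0,\mathbf H^{-1}\mathbf V\mathbf H^{-1})$, uniformly over $\mathcal B$.*

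*(ii) Suppose that $\beta_l\ne0$ for some $l$, and that $\lambda_l$ and the parameter $\lambda^g$ of its group are $o_{\rm P}(n^{-1/2})$. Then any maximizer $\hat\beta$ of $Q$ satisfies*
$$\lim_{c\to0}\limsup_n\mathrm P(\|\hat\beta-\beta\|\le cn^{-1/2})=0.$$

*(iii) For all weights $w_j$ and all $l$, $\ (\partial_{\beta_l}\mathrm E\sum_jw_jN_j)^2\le Cn\,\mathrm{Var}(\sum_jw_jN_j)$.*

The condition on the penalties in (ii) follows from condition ($\mathcal C$.3) of Artis et al. By (iii), every estimating function that is linear in the counts has Godambe information $O(\sqrt\mu)$. Quasi-likelihood on the counts therefore cannot repair the rate, whatever the value of $J$.

## 6 Results and discussion

Fix $\varepsilon\in(0,1)$ and consider two regimes.

**($\mathcal S$.3)** The areas are the cells of a regular square grid, and $J\le n^{1-\varepsilon}$.

**($\mathcal S$.4)** The areas have arbitrary shapes and diameters at most $n^{-(1+\varepsilon)/2}$.

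For a square grid, ($\mathcal S$.4) means $J\ge2n^{1+\varepsilon}$.

**Theorem 1.** *Under ($\mathcal S$.1) and ($\mathcal S$.3), for all $\beta,\beta'\in\mathcal B$,*
$$d_{\rm TV}(\mathrm P_\beta,\mathrm P_{\beta'})\le C\sqrt n\,\|\beta-\beta'\|+C/n.$$
*Consequently there is $c>0$ such that every estimator $\tilde\beta$ based on the counts satisfies $\sup_{\beta\in\mathcal B}\mathrm P_\beta(\|\tilde\beta-\beta\|\ge cn^{-1/2})\ge1/3$ for large $n$.*

**Theorem 2.** *Under ($\mathcal S$.1) and ($\mathcal S$.4), there is an estimator $\check\beta$ based on the counts such that, uniformly over $\mathcal B$,*
$$n(\check\beta-\beta)\to\mathcal N(0,\mathbf H^{-1}).$$
*The experiment in which $\Phi$ and $\mathbf X$ are fully observed is locally asymptotically normal with the same rate $n$ and information $\mathbf H$. Hence $\check\beta$ is asymptotically efficient in that experiment, at every interior point of $\mathcal B$.*

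For square grids with $J\to\infty$, the results combine as follows.

| Number of cells | Poisson likelihood | Minimax rate from counts |
|---|---|---|
| $J\le\mu^{1/2-\varepsilon}$ | $\mu^{-1/4}$ | $\mu^{-1/4}$ |
| $J\ge\mu^{1/2+\varepsilon}$ | $\mu^{-1/4}$ | $\mu^{-1/2}$, with the complete-data constant |

No intermediate rate occurs outside the range $J=\mu^{1/2+o(1)}$. To first order, $n^2\mathbf H$ is also the Fisher information of a Poisson process with intensity $\rho$. Above the threshold, the long-range clustering therefore costs nothing asymptotically. This is so even though a typical cell may be crossed by almost $\sqrt n$ streets.

The same threshold governs variable selection. Under ($\mathcal S$.3), no procedure based on the counts can distinguish a coefficient of size $o(\mu^{-1/4})$ from zero. Under ($\mathcal S$.4), set to zero the coordinates of $\check\beta$ that are smaller than $n^{-1}\log n$ in absolute value. For fixed $\beta$, the resulting estimator has both the rate and the sparsity property of Theorem 1 of Artis et al.

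Suppose finally that several types of banks are conditionally independent given the same streets. Theorem 2 applies to each type. The proof of Theorem 1 applies unchanged to a common shift of all the parameter vectors. It says nothing about contrasts between types, for which the streets cancel in the conditional likelihood of Diggle and Rowlingson (1994).

## 7 Conclusion

On Poisson streets with smooth large-scale covariates, the Poisson regression of grid counts is rate optimal when the cells are polynomially fewer than the streets. When they are polynomially more numerous, its variance exceeds the optimum by a factor of order $\sqrt\mu$.

Three questions remain. First, we do not describe the transition inside the range $J=\mu^{1/2+o(1)}$, and our lower bound is restricted to square grids. Second, $\check\beta$ is a theoretical construction that uses the law of the network, and we make no claim about its computational cost. Third, curved streets and covariates that are rough at the scale of the areas are not covered.

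## Appendix A. Proof of Proposition 1

(i) Given $\Phi$, the score $\ell^{(1)}(\beta)$ deviates from its conditional mean by $O_{\rm P}(n)$. That mean is $n$ times the centred version of $\sum_{L\in\Phi}R(\mathbf ze^{\beta^\top\mathbf z})(L)$, a Poisson sum with bounded terms. Since $\mathbf z\to\zeta$ uniformly on $W$, we get $n^{-3/2}\ell^{(1)}(\beta)\to\mathcal N(0,\mathbf V)$. Moreover $-n^{-2}\ell^{(2)}\to\mathbf H$ on shrinking neighbourhoods of $\beta$. Concavity gives the limit law. The argument holds along any convergent sequence of parameters, which gives uniformity.

(ii) On the event considered, $\hat\beta_l\ne0$, so $|\mu^{-1}\partial_l\ell(\hat\beta)|\le\lambda_l+\lambda^g$. Hence $|n^{-3/2}\partial_l\ell(\beta)|\le Cc+o_{\rm P}(1)$. The left side has a continuous limit law, which proves the claim.

(iii) Let $f=\sum_jw_j\mathbf 1_{\mathcal A_j}$. Since $f\rho$ is constant on each area, (2) shows that the derivative equals
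$$\int f\rho\,z_l=\int f\rho\,\zeta_l=\int(\partial_s\mathcal U\zeta_l)\,R(f\rho)\,\mathrm dL.$$
Apply the Cauchy–Schwarz inequality and (3). ∎

## Appendix B. Proof of Theorem 1

Let $h=J^{-1/2}$, and let $x_j$ be the centre of $\mathcal A_j$. Let $\mathbf a(L)\in\mathbb R^J$ list the lengths of the sets $L\cap\mathcal A_j$. Let $\alpha(L)$ be the angle between $L$ and the nearest axis. Given $\Phi$, the counts are independent Poisson variables with means $ne^{\beta^\top\mathbf z_j}S_j$, where $\mathbf S=\sum_{L\in\Phi}\mathbf a(L)$.

Introduce the process with stationary independent increments
$$\mathbf S_t=\sum_{L\in\Phi_t}\mathbf a(L)+n^{-5}\mathbf B_t,$$
where $\Phi_t$ has intensity $t\,\mathrm dL$ and $\mathbf B$ is an independent standard Brownian motion in $\mathbb R^J$. The vector $\mathbf S_t$ has a smooth density $p_t$. Define
$$\varrho_t=-\nabla\log p_t(\mathbf S_t),\qquad I_t(v,w)=\mathrm E(v^\top\varrho_t\,w^\top\varrho_t),\qquad I_t(v)=I_t(v,v).$$
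For bounded Lipschitz $F$, integration by parts gives $\mathrm E\,\partial_vF(\mathbf S_t)=\mathrm E\{F(\mathbf S_t)v^\top\varrho_t\}$. Thus $I_t(v)^{1/2}$ is the supremum of $\mathrm E\,\partial_vF(\mathbf S_t)$ over $F\in C_c^\infty$ with $\mathrm EF(\mathbf S_t)^2\le1$. In particular it is nonincreasing in $t$. Since $\varrho_t=\mathrm E(n^5\mathbf B_t/t\mid\mathbf S_t)$, we have for $t\ge1$
$$I_t(v)\le n^{10}\|v\|^2/t,\qquad\mathrm E(v^\top\varrho_t)^4\le3n^{20}\|v\|^4.\tag{4}$$

The first lemma shows that a single street is hard to detect.

**Lemma 1.** *For every $c>0$ there is $C$ such that, for $t\ge cn$, every line $L$ and every $v$ with $|v_j|\le a_j(L)$ for all $j$,*
$$I_t(v)\le\frac{CJ}{n\max\{\alpha(L),h\}}.$$

*Proof.* Call a vector *thin* if it has at most two nonzero entries in each row and each column of the grid. Let $m_t$ be the supremum of $I_t$ over thin unit vectors. Let $\Theta=\{L:\alpha(L)\ge n^{-10}\}$.

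On $\Theta$, the map $s\mapsto\mathbf a(\theta,s)$ is Lipschitz, and we denote its derivative by $\mathbf a'$. The entry $a_j'$ vanishes unless $L$ crosses both a horizontal and a vertical side of $\mathcal A_j$. As $L$ crosses each grid line once, $\mathbf a'(L)$ is thin for almost every $L$. Also $|a_j'|\le C/\alpha$ and $\int|a_j'|\,\mathrm ds\le Ch$. A strip of width $h$ meets at most $C/h$ cells, so
$$\int_{s_0}^{s_0+h}\|\mathbf a'(\theta,s)\|^2\,\mathrm ds\le C/\alpha\qquad\text{for every }s_0.\tag{5}$$

*Step 1: a recursion.* Fix a thin unit vector $v$. Let $\varphi$ be a smooth radial probability density supported in the disc of radius $1/2$. Put $f=\sum_jv_jh^{-2}\varphi\{(\cdot-x_j)/h\}$ and $U=\mathcal Uf$. Then
$$U(\theta,s)=\sum_jv_jh^{-1}U_0\{(s-x_j^\top u_\theta)/h\},$$
where $|U_0(y)|\le C(1+|y|)^{-1}$ and $|U_0'(y)|\le C(1+|y|)^{-2}$. By (2),
$$v=\int\partial_sU\,\mathbf a\,\mathrm dL,\qquad\int(\partial_sU)^2\,\mathrm dL\le Ch^{-3}.$$
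Let $v^0$ be the first integral restricted to $\Theta$. Since $|\partial_sU|\le Ch^{-3}$, we have $\|v-v^0\|\le Cn^{-10}h^{-3}$. By (4), $I_t(v-v^0)\le C/(nh^3)$ for $t\ge1$.

Let $t\ge1$ and $0<\tau\le n$. Let $\Phi'$ be the set of lines of $\Theta$ added between times $t$ and $t+\tau$, and put
$$Z=\sum_{L\in\Phi'}\partial_sU(L),\qquad\mathbf G=-\sum_{L\in\Phi'}U(L)\,\mathbf a'(L).$$
Integration by parts in $s$ gives $\mathrm EZ=0$ and $\mathrm E\mathbf G=\tau v^0$. Combined with the Mecke formula, it also gives, for $F\in C_c^\infty$,
$$\mathrm E\{F(\mathbf S_{t+\tau})Z\}=-\tau\int_\Theta U\,\mathrm E\nabla F(\mathbf S_{t+\tau}+\mathbf a)^\top\mathbf a'\,\mathrm dL=\mathrm E\{\nabla F(\mathbf S_{t+\tau})^\top\mathbf G\}.$$
The vector $\mathbf G$ is independent of $\mathbf S_t$. We may therefore integrate its centred part by parts with respect to $\mathbf S_t$:
$$\tau\,\mathrm E\,\partial_{v^0}F(\mathbf S_{t+\tau})=\mathrm E\big[F(\mathbf S_{t+\tau})\{Z-(\mathbf G-\mathrm E\mathbf G)^\top\varrho_t\}\big].$$
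The two terms in braces are uncorrelated, and $I_t(\mathbf a')\le m_t\|\mathbf a'\|^2$. The Cauchy–Schwarz inequality yields
$$I_{t+\tau}(v^0)\le\frac C{\tau h^3}+\frac{m_t}\tau\int_\Theta U^2\|\mathbf a'\|^2\,\mathrm dL.\tag{6}$$

*Step 2: the last integral.* We have $|U|\le C\sum_j|v_j|\omega_j$ with $\omega_j=(h+|s-x_j^\top u_\theta|)^{-1}$. Each $\omega_j$ varies by at most a factor 2 on an interval of length $h$. Also
$$\int\omega_j\omega_k\,\mathrm ds\le\frac{C\log n}{h+|(x_j-x_k)^\top u_\theta|}.$$
By (5), the integral in (6) is at most
$$\frac{C\log n}h\sum_{j,k}|v_j||v_k|\,\Gamma(x_j-x_k),\qquad\Gamma(y)=\int_{\alpha\ge n^{-10}}\frac{\mathrm d\theta}{\alpha\,(h+|y^\top u_\theta|)}.$$

Let $y=(y_1,y_2)$ be a difference of centres and $m=\min(|y_1|,|y_2|)$. We claim that $\Gamma(y)\le C\log n/(h+m)$. This is clear if $m=0$. Otherwise $m\ge h$, and the direction orthogonal to $y$ makes an angle at least $m/\|y\|$ with both axes. So each $\theta$ satisfies $\alpha\ge m/(2\|y\|)$ or $|y^\top u_\theta|\ge m/\pi$. Now
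$$\int\frac{\mathrm d\theta}{h+|y^\top u_\theta|}\le\frac{C\log n}{\|y\|},\qquad\int_{\alpha\ge n^{-10}}\frac{\mathrm d\theta}\alpha\le C\log n.$$
Each of the two sets of directions therefore contributes at most $C\log n/m$, which proves the claim.

Hence $\Gamma(y)\le C\log n\,\{(h+|y_1|)^{-1}+(h+|y_2|)^{-1}\}$. Since $v$ is thin, the sum of $\Gamma(x_j-x_k)$ over $k$ in its support is at most $Ch^{-1}\log^2n$. The integral in (6) is thus at most $CJ\log^3n$, and
$$m_{t+\tau}\le\frac C{\tau h^3}+\frac{CJ\log^3n}\tau\,m_t.$$

*Step 3: iteration.* Take $\tau$ equal to a small multiple of $n$, so that the coefficient of $m_t$ is $O(n^{-\varepsilon}\log^3n)$. Start from $m_1\le n^{10}$. After $\lceil12/\varepsilon\rceil$ steps we obtain $m_t\le C/(nh^3)$ for $t\ge cn$.

Finally let $v$ be as in the statement, so that $\|v\|^2\le2h$. Its support has at most $C/\max(\alpha,h)$ cells in each row and column. By greedy colouring, $v$ is a sum of $k\le C/\max(\alpha,h)$ thin vectors with disjoint supports. Hence $I_t(v)\le km_t\|v\|^2$, which is the required bound. ∎

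Let $\mathcal G$ be the set of lines that meet $W$ and satisfy $\alpha\ge\alpha_1:=n^{-\varepsilon/2}$. For $\phi\in L^2(\mathcal G)$, put $v_\phi=\int_{\mathcal G}\phi\,\mathbf a\,\mathrm dL$. Set $r=\lceil64/\varepsilon\rceil$.

**Lemma 2.** *For every $\phi\in L^2(\mathcal G)$, $\ I_n(v_\phi)\le Cn^{-1}\int\phi^2\,\mathrm dL$.*

*Proof.* Let $\Lambda_t$ be the supremum of $I_t(v_\phi)$ over $\phi$ of norm one, and fix such a $\phi$. Consider $t\ge n/r^{\lceil2/\varepsilon\rceil}$. By Lemma 1, $I_t\{\mathbf a(L)\}\le\eta:=Cn^{-\varepsilon/2}\le1$ on $\mathcal G$. In particular $\Lambda_t\le C$.

Write $\mathbf S_{rt}$ as a sum of $r$ independent copies of $\mathbf S_t$, with scores $\varrho^{(1)},\dots,\varrho^{(r)}$. For bounded measurable $F$, put $\bar F(x)=\mathrm EF(\mathbf S_{rt}+x)$ and $\|F\|_2^2=\mathrm EF(\mathbf S_{rt})^2$. Placing each derivative on a different copy gives, for $k\le r$,
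$$\partial_w^k\bar F(x)=\mathrm E\Big\{F(\mathbf S_{rt}+x)\prod_{i\le k}w^\top\varrho^{(i)}\Big\}.\tag{7}$$
By Taylor's formula, for $\mathbf a=\mathbf a(L)$ with $L\in\mathcal G$,
$$\partial_{\mathbf a}\bar F(0)=\{\bar F(\mathbf a)-\bar F(0)\}-\sum_{k=2}^{r-1}\frac{\partial_{\mathbf a}^k\bar F(0)}{k!}+O(\|F\|_\infty\eta^{r/2}).$$
We multiply by $\phi(L)$ and integrate over $\mathcal G$.

By the Mecke formula, the first term gives $(rt)^{-1}\mathrm{Cov}\{F(\mathbf S_{rt}),\sum_{L\in\Phi_{rt}}\phi(L)\}$. Its modulus is at most $\|F\|_2(rt)^{-1/2}$.

By (7) and independence,
$$\Big|\int\phi\,\partial_{\mathbf a}^k\bar F(0)\,\mathrm dL\Big|^2\le\|F\|_2^2\iint\phi(L)\phi(L')\,I_t\{\mathbf a(L),\mathbf a(L')\}^k\,\mathrm dL\,\mathrm dL'.$$
For $k\ge2$, the modulus of the kernel is at most $I_t\{\mathbf a(L),\mathbf a(L')\}^2$. Moreover
$$\int_{\mathcal G}I_t\{\mathbf a(L),\mathbf a(L')\}^2\,\mathrm dL'=\sup_{\|\phi'\|_2=1}I_t\{\mathbf a(L),v_{\phi'}\}^2\le\eta\Lambda_t.$$
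By Schur's test, the double integral is at most $\eta\Lambda_t$. Writing $Z=v_\phi^\top\varrho_{rt}$, we have proved
$$|\mathrm E\{F(\mathbf S_{rt})Z\}|\le\|F\|_2\{(rt)^{-1/2}+(\eta\Lambda_t)^{1/2}\}+Cn^{-16}\|F\|_\infty.$$

Choose $F(\mathbf S_{rt})=Z\mathbf 1(|Z|\le n^{12})$. By (4), $\mathrm EZ^2\mathbf 1(|Z|>n^{12})\le Cn^{-4}$. It follows that
$$\Lambda_{rt}^{1/2}\le(rt)^{-1/2}+(\eta\Lambda_t)^{1/2}+Cn^{-2}.$$
Applying this $\lceil2/\varepsilon\rceil$ times gives $\Lambda_n\le C/n$. ∎

*Proof of Theorem 1.* Fix a unit vector $e\in\mathbb R^p$ and let $\mathbf D=\mathrm{diag}(e^\top\mathbf z_j)$. Then $\mathbf D\,\mathrm E\mathbf S_n=nv$ with $v_j=\int_{\mathcal A_j}e^\top\zeta$.

We first bound $I_n(v)$. By (2), $e^\top\zeta=R^*\phi_0$, where $\phi_0$ has bounded derivatives of all orders in $s$. Let $q$ be a polynomial with $\int_2^3q=1$ and $\int_2^3q(y)y^k\,\mathrm dy=0$ for $1\le k<r$. Taylor's formula gives, for $x\in W$,
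$$\phi_0(\theta,x^\top u_\theta)=\int_2^3q(y)\,\phi_0(\theta,x^\top u_{\theta+\alpha_1y})\,\mathrm dy+O(\alpha_1^r).$$
Substitute this in $R^*\phi_0$ for the directions with $\alpha<\alpha_1$. The shifted directions satisfy $\alpha\ge\alpha_1$, and the original ones have measure $O(\alpha_1)$. Hence $e^\top\zeta=R^*\phi+O(n^{-32})$ on $W$, for a bounded function $\phi$ supported in $\mathcal G$. Lemma 2 and (4) give
$$I_n(\mathbf D\,\mathrm E\mathbf S_n)\le Cn.\tag{8}$$

Now take a test function of the counts with values in $[0,1]$. Let $F_\beta(\mathbf s)$ be its expectation for independent Poisson counts with means $ne^{\beta^\top\mathbf z_j}|s_j|$. The function $F_\beta$ is $Cn$-Lipschitz for the $\ell^1$ norm. Replacing $\mathbf S$ by $\mathbf S_n$ therefore changes $\mathrm EF_\beta$ by at most $CnJn^{-9/2}\le C/n$.

The derivative of $\beta\mapsto\mathrm EF_\beta(\mathbf S_n)$ in the direction $e$ is $\mathrm E\{\nabla F_\beta(\mathbf S_n)^\top\mathbf D\mathbf S_n\}$. Write $\mathbf S_n=\mathrm E\mathbf S_n+\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent centred copies of $\mathbf S_{n/2}$. By (8), the mean contributes at most $C\sqrt n$. For the term containing $\mathbf D\xi_1$, integrate by parts with respect to $\xi_2$. By Lemma 1 and (4), the square of this term is at most
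$$\mathrm EI_{n/2}(\mathbf D\xi_1)\le\frac n2\int I_{n/2}(\mathbf D\mathbf a)\,\mathrm dL+CJ\le CJ\log n\le Cn.$$
The term containing $\mathbf D\xi_2$ is identical. Integrating along the segment from $\beta$ to $\beta'$ proves the total variation bound. The last assertion follows by comparing two parameters at distance $2cn^{-1/2}$, with $c$ small enough for the bound to be at most $1/3$. ∎

## Appendix C. Proof of Theorem 2

We may assume $\varepsilon\le1/2$. Put
$$h=n^{-(1+\varepsilon)/2},\qquad\delta=h\log^2n,\qquad\text{so that}\quad n\delta^2=n^{-\varepsilon}\log^4n.$$
Only lines meeting $W$ are considered. Their distance is $d(L,L')=\min_\pm(\|u_\theta\mp u_{\theta'}\|+|s\mp s'|)$, and a ball of radius $r$ has measure $O(r^2)$. Until the final iteration, $b$ is a deterministic trial value with $\|b-\beta\|\le Mn^{-1/2}$. Constants may depend on $M$, but the constructions do not.

**Blocks.** Cut $W$ into equal squares of side between $4h$ and $5h$, and attach each area to one square that it meets. The resulting unions, called blocks, have diameter $O(h)$ and area at least $h^2$. Let $P$ denote averaging over blocks. Then
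$$\int\{R(w-Pw)\}^2\,\mathrm dL\le Ch\|w\|_2^2.\tag{9}$$
Indeed, the restrictions $e_B$ of $w-Pw$ to the blocks have integral zero. In (1), two blocks at distance $\Delta$ therefore contribute at most $Ch(1+\Delta/h)^{-3}\|e_B\|_2\|e_{B'}\|_2$. For distant blocks this follows from the bound on the mixed second derivative of the kernel, and for nearby ones from Schur's test. Summation gives (9).

The statistic $Y_b(w)=n^{-1}\sum_{x\in\mathbf X}Pw(x)e^{-b^\top\mathbf z(x)}$ depends only on the counts. It decomposes as
$$Y_b(w)=\sum_{L\in\Phi}Rw(L)+\sum_{L\in\Phi}Re_w(L)+\xi_b(w),\qquad e_w=e^{(\beta-b)^\top\mathbf z}Pw-w,\tag{10}$$
where $\xi_b(w)$ is centred given $\Phi$. By (9) and a direct computation,
$$\int(Re_w)^2\,\mathrm dL\le Ch\|w\|_2^2,\qquad\mathrm E\xi_b(w)^2\le C\|w\|_2^2.\tag{11}$$

**Strips.** Fix a compact subset $\Omega$ of the interior of $W$, and $\kappa>0$ such that its $4\kappa$-neighbourhood lies in $W$. Let $\mathbb L(r)$ be the set of lines passing within distance $r$ of $\Omega$. Choose a smooth function $\chi$ with values in $[0,1]$, supported in $W$ and equal to 1 within distance $3\kappa$ of $\Omega$. Then $R\chi\ge\kappa$ on $\mathbb L(2\kappa)$. Choose also a real even Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform vanishes near zero.

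Let $k_0=\lceil6/\varepsilon\rceil$, and let $A\ge2$ be a constant fixed in Lemma 4. Index by $i$ all pairs $(L_i,r_i)$, where $L_i$ ranges over a maximal $\delta$-separated subset of $\mathbb L(2\kappa)$ and $r_i$ ranges over $\{A^{2k+1}\delta:0\le k\le2k_0^2\}$. Put
$$w_i(x)=\chi(x)\,\psi\{\mathrm{dist}(x,L_i)/r_i\}.$$
With constants independent of $A$,
$$|Rw_i(L)-R\chi(L_i)|\le C\,\frac{d(L,L_i)}{r_i},\qquad|Rw_i(L)|+|R(\chi w_i)(L)|\le C\Big\{1+\frac{d(L,L_i)}{r_i}\Big\}^{-3}.\tag{12}$$
The first bound holds because $\psi$ and $R\chi$ are Lipschitz. For the second, the signed distance to $L_i$ along $L\cap W$ is $a_0+a_1t$, with $|t|\le1$ and $d(L,L_i)\le C(|a_0|+|a_1|)$. If $|a_0|\ge2|a_1|$, use the decay of $\psi$. Otherwise integrate by parts three times in $t$, using that $\psi$ has Schwartz antiderivatives of all orders.

Write $\mathbf Y=\{Y_b(w_i)\}_i$. Let $\mathbf Y(L)$ be the contribution to $\mathbf Y$ of a street $L$ carrying its own Poisson points. For a finite set $\Psi$ of lines, put $\mathbf Y^0(\Psi)=\{\sum_{L\in\Psi}Rw_i(L)\}_i$. Call $\Psi$ *sparse* if every ball of radius $\delta\log n$ contains at most $k_0$ of its lines.

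**Lemma 3.** *(i) $\mathrm{Var}(\mathbf t^\top\mathbf Y)\le Cn\delta^2\|\mathbf t\|^2$ for every vector $\mathbf t$.*

*(ii) $\mathrm E\|\mathbf Y(L)\|^4\le C\log^4n$ for every $L$.*

*(iii) $\Phi$ is sparse with probability $1-O(n^{-4})$, and $\|\mathbf Y-\mathbf Y^0(\Phi)\|_\infty\to0$ in probability.*

*Proof.* (i) By (12), $\sum_i|Rw_i(L)|\le C$ and $\int|Rw_i|\,\mathrm dL\le C\delta^2$. Integrating along the lines parallel to $L_{i'}$ and using the bound on $R(\chi w_i)$ gives $\sum_i|\int w_iw_{i'}|\le C\delta$. For $w=\sum_it_iw_i$, Schur's test then yields
$$\int(Rw)^2\,\mathrm dL\le C\delta^2\|\mathbf t\|^2,\qquad\|w\|_2^2\le C\delta\|\mathbf t\|^2.\tag{13}$$
Combine this with (10) and (11).

(ii) Let $N_B$ be the number of points of $L$ in the block $B$. Then $Y_i(L)=\int w_i\sigma$ for a function $\sigma$ bounded by $CN_B/(nh^2)$ on $B$. By duality, (13) gives $\|\mathbf Y(L)\|^2\le C\delta(nh)^{-2}\sum_BN_B^2$. The line meets $O(1/h)$ blocks, and each $N_B$ is Poisson with mean $O(nh)$, where $nh\ge1$. So $\|\mathbf Y(L)\|^2$ has $L^2$ norm $O(\delta/h)$.

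(iii) By a covering argument, sparsity fails with probability at most $Cn(n\delta^2\log^2n)^{k_0}=O(n^{-4})$.

Next apply (10) with $w=w_i$. The second sum has terms of size $O(h/\delta+n^{-1/2})=O(\log^{-2}n)$. Its mean is $O(\sqrt n\,\delta)=o(1)$, and its variance is $O(nh\delta)=O(n^{-\varepsilon/2})$. By Bernstein's inequality, its modulus exceeds any fixed positive level with probability at most $\exp(-c\log^2n)$.

Given $\Phi$, the term $\xi_b(w_i)$ is a centred Poisson sum with jumps $O(1/n)$. Its conditional variance is at most $Cn^{-1}\sum_{L\in\Phi}R\{(Pw_i)^2\}(L)$, which has mean $O(\delta)$ and terms $O(1/n)$. This variance exceeds $n^{-1/2}$ with probability at most $\exp(-c\sqrt n)$. A second use of Bernstein's inequality and a union bound over the $O(\delta^{-2})$ indices finish the proof. ∎

The next lemma is deterministic. It counts the streets exactly and leaves only local position errors.

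**Lemma 4.** *Let $A$ be large enough, and let $f$ be supported in $\Omega$ with bounded $C^1$ norm. There are measurable functions $T(\mathbf y)$ and $\Delta(L,\mathbf y)$ with the following properties.*

*(i) $\Delta(L,\cdot)$ depends only on the $y_i$ with $d(L_i,L)\le C\delta$. It is smooth, and it and its partial derivatives of orders one and two are bounded by $C\delta$.*

*(ii) If $\Psi$ is sparse and $\|\mathbf y-\mathbf Y^0(\Psi)\|_\infty\le\kappa/16$, then*
$$T(\mathbf y)-\sum_{L\in\Psi}Rf(L)=\sum_{L\in\Psi}\Delta(L,\mathbf y).$$

*Proof.* For a large constant $D$, take as *nodes* a maximal $D\delta$-separated subset of $\mathbb L(\kappa)$. Choose functions $\pi_q\ge0$, indexed by the nodes, that vanish outside the balls $B(q,2D\delta)$ and sum to 1 on $\mathbb L(\kappa)$. For an absolute constant $C_1$, we can take them $C_1/(D\delta)$-Lipschitz, and at most $C_1$ nodes lie within $2D\delta$ of any line. Put $M_q(\Psi)=\sum_{L\in\Psi}\pi_q(L)$, $k_1=C_1k_0$ and $\tau=1/(8k_1)$.

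*Step 1: local masses.* Say that a sparse set $\Psi$ *fits* $\mathbf y$ at $q$ if $|y_i-Y_i^0(\Psi)|<\kappa/8$ whenever $d(L_i,q)\le3D\delta$. We claim that two sets $\Psi,\Psi'$ fitting $\mathbf y$ at $q$ satisfy $|M_q(\Psi)-M_q(\Psi')|\le\tau$.

Together they have at most $2k_0$ lines in $B(q,\delta\log n)$, hence at most $2k_0^2$ mutual distances there. So for one of the available widths $r$, none of these distances lies in $(r/A,Ar]$. These lines then split into classes of diameter at most $r/A$, separated by more than $Ar$.

For a class that meets $B(q,2D\delta)$, choose $i$ with $r_i=r$ and $L_i$ within $\delta$ of a member in that ball. By (12),
$$Y_i^0(\Psi)=R\chi(L_i)\,\#(\Psi\cap\text{class})+O(k_0/A)+o(1),$$
and likewise for $\Psi'$. The last term bounds the contribution of the lines outside $B(q,\delta\log n)$, which by sparsity is at most $Ck_0\sum_{m\ge1}m\{r/(m\delta\log n)\}^3$.

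Since $R\chi(L_i)\ge\kappa$, for large $A$ the two cardinalities differ by less than one and are therefore equal. Matching the lines within each class gives $|M_q(\Psi)-M_q(\Psi')|\le k_1A^{4k_0^2}/D$. This is at most $\tau$ for large $D$, which proves the claim.

Define $\hat M_q(\mathbf y)$ as the infimum of $M_q(\Psi)$ over the sets fitting $\mathbf y$ at $q$, and as 0 if there are none. It is measurable because fitting is an open condition on $\mathbf y$.

*Step 2: rounding.* Call $q$ *active* if $\hat M_q>\tau$, and join active nodes at distance at most $4D\delta$. For each connected component $\mathcal C$, let $q_{\mathcal C}$ be its first node in a fixed order. Put
$$T_0(\mathbf y)=\sum_{\mathcal C}\mathrm{round}\Big(\sum_{q\in\mathcal C}\hat M_q\Big)Rf(q_{\mathcal C}).$$
For $L\in\mathbb L(\kappa)$, let $q(L)$ be the first node maximizing $\pi_q(L)$. If $q(L)$ is active and its component $\mathcal C$ has at most $k_1$ nodes, put $\Delta_0(L,\mathbf y)=Rf(q_{\mathcal C})-Rf(L)$. In all other cases put $\Delta_0=0$. Since $Rf$ is Lipschitz, $|\Delta_0|\le C\delta$. Also $\Delta_0(L,\cdot)$ depends only on the $y_i$ with $d(L_i,L)\le C\delta$.

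Suppose that $\Psi$ is sparse and $\|\mathbf y-\mathbf Y^0(\Psi)\|_\infty<\kappa/8$. Then $|\hat M_q-M_q(\Psi)|\le\tau$ for all $q$, so every active node is within $2D\delta$ of a line of $\Psi$. A connected set of $k_1+1$ active nodes would place more than $k_0$ lines in a ball of radius $O(\delta)$. Hence each component $\mathcal C$ has at most $k_1$ nodes. At most $k_0$ lines of $\Psi$ are *associated* with it, in the sense that $\pi_q(L)>0$ for some $q\in\mathcal C$.

Let $L\in\Psi\cap\mathbb L(\kappa)$. The node $q(L)$ is active, because $\pi_{q(L)}(L)\ge1/C_1>2\tau$. All active nodes with $\pi_q(L)>0$ lie in its component. The inactive nodes carry at most $2\tau C_1$ of the unit mass of $L$.

If $Rf(q_{\mathcal C})\ne0$, all lines associated with $\mathcal C$ lie in $\mathbb L(\kappa)$. Their number then differs from $\sum_{q\in\mathcal C}\hat M_q$ by at most $k_1\tau+2\tau C_1k_0=3/8$, so the rounding returns it exactly. This proves
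$$T_0(\mathbf y)-\sum_{L\in\Psi}Rf(L)=\sum_{L\in\Psi}\Delta_0(L,\mathbf y).$$

*Step 3: smoothing.* Let $T$ and $\Delta$ be the averages of $T_0$ and $\Delta_0$ at $\mathbf y+\mathbf u$. Here the $u_i$ are independent, with a fixed smooth density compactly supported in $(-\kappa/16,\kappa/16)$. Averaging the last identity gives (ii). Differentiating the density gives (i). ∎

Put $G=\sum_{L\in\Phi}\Delta(L,\mathbf Y)$ and $\hat T_b(f)=T(\mathbf Y)-\mathrm E_bG$. The expectation is taken under the trial parameter $b$, so it is a known number. Thus $\hat T_b(f)$ is a function of the counts.

**Lemma 5.** *For $f$ as in Lemma 4,*
$$\hat T_b(f)-\sum_{L\in\Phi}Rf(L)=O_{\rm P}\{n^{-\varepsilon/3}(1+n\|b-\beta\|)\}.$$

*Proof.* By Lemmas 3 and 4, the left side equals $G-\mathrm E_bG$ with probability tending to one. We bound its variance and its mean.

The streets, marked by their points, form a Poisson process. Let $N^*$ be the largest number of streets in a ball of radius $\delta\log n$. Lemma 3(iii) and the bound $N^*\le\#\Phi$ give $\mathrm E(N^*)^2\le C$. By Lemma 4(i) and Taylor's formula, adding an independent marked street $L$ changes $G$ by
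$$O(\delta)+\mathbf t^\top\mathbf Y(L)+O\{\delta N^*\|\mathbf Y(L)\|^2\},\qquad\mathbf t=\sum_{L'\in\Phi}\nabla\Delta(L',\mathbf Y).$$
The vector $\mathbf t$ has $O(\delta^{-2})$ coordinates, each of size $O(\delta N^*)$, so $\|\mathbf t\|\le CN^*$. For fixed $\mathbf t$, we have $n\int\mathrm E\{\mathbf t^\top\mathbf Y(L)\}^2\mathrm dL=\mathrm{Var}(\mathbf t^\top\mathbf Y)$. The Poincaré inequality and Lemma 3(i)–(ii) therefore give
$$\mathrm{Var}\,G\le Cn\delta^2\log^4n\le Cn^{-2\varepsilon/3}.$$

By the Mecke formula, $\mathrm EG=n\int\mathrm E\Delta\{L,\mathbf Y+\mathbf Y(L)\}\,\mathrm dL$. Couple the patterns with parameters $\beta$ and $b$ on the same streets, by thinning a common Poisson process. Their symmetric difference has at most $Cn\|b-\beta\|$ points per unit length on average. Since $\|Pw_i\|_1\le C\delta$, each coordinate of $\mathbf Y+\mathbf Y(L)$ changes by at most $C(n\delta+1)\|b-\beta\|$ in mean. Lemma 4(i) gives
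$$|\mathrm E_\beta G-\mathrm E_bG|\le Cn\delta^2\cdot n\|b-\beta\|.\qquad∎$$

*Proof of Theorem 2.* Let $\chi_0$ be smooth, with values in $[0,1]$ and compact support $\Omega$ in the interior of $W$. Put
$$\mathbf f_b=\chi_0\,\zeta e^{b^\top\zeta},\qquad\mathbf H_b=\int(P\mathbf f_b)\,\mathbf z^\top.$$
If $\chi_0$ is close enough to 1 in $L^1(W)$, then $\mathbf H_b^{-1}$ is bounded for $b$ near $\mathcal B$. Applying $Y_b$ and $\hat T_b$ coordinatewise, define the update
$$b^+=b+(n\mathbf H_b)^{-1}\{Y_b(\mathbf f_b)-\hat T_b(\mathbf f_b)\}.$$

In (10) with $w=\mathbf f_b$, the second sum has mean $n\mathbf H_b(\beta-b)+O(n\|b-\beta\|^2)$. Since $\mathbf f_b$ is Lipschitz, its standard deviation is $O\{\sqrt n(h+\|b-\beta\|)\}$. Also $\xi_b(\mathbf f_b)-\xi_\beta(\mathbf f_\beta)$ and $\mathbf H_b-\mathbf H_\beta$ are $O_{\rm P}(\|b-\beta\|)$. With Lemma 5, this gives
$$b^+-\beta=(n\mathbf H_\beta)^{-1}\xi_\beta(\mathbf f_\beta)+O_{\rm P}\{n^{-\varepsilon/3}(n^{-1}+\|b-\beta\|)\}.\tag{14}$$

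Let $s_k=\max(n^{-1/2-k\varepsilon/3},n^{-1})$ and $b_0=\hat\beta_{\rm no}$. Obtain $b_{k+1}$ by rounding $b_k$ to the lattice $s_k\mathbb Z^p$ and applying the update. Suppose that $b_k-\beta=O_{\rm P}(s_k)$, which holds for $k=0$ by Proposition 1. With probability arbitrarily close to one, the rounded value belongs to a deterministic set of bounded cardinality within $O(s_k)$ of $\beta$. Hence (14) applies to it, and $b_{k+1}-\beta=O_{\rm P}(s_{k+1})$. For $k=\lceil3/(2\varepsilon)\rceil+1$, we obtain
$$n(b_k-\beta)=\mathbf H_\beta^{-1}\xi_\beta(\mathbf f_\beta)+o_{\rm P}(1).$$

Given $\Phi$, the vector $\xi_\beta(\mathbf f_\beta)$ is a centred Poisson sum with jumps $O(1/n)$. Its conditional covariance converges in probability to $\int\chi_0^2\,\zeta\zeta^\top e^{\beta^\top\zeta}$, while $\mathbf H_\beta\to\int\chi_0\,\zeta\zeta^\top e^{\beta^\top\zeta}$. So $n(b_k-\beta)$ is asymptotically centred normal, with a covariance that tends to $\mathbf H^{-1}$ as $\chi_0\to1$. All the estimates hold along convergent sequences of parameters. The convergence is therefore uniform over $\mathcal B$ in the bounded Lipschitz metric. Letting $\chi_0$ tend to 1 slowly enough with $n$ defines $\check\beta$.

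Finally, the law of $\Phi$ does not depend on $\beta$. When $(\Phi,\mathbf X)$ is observed, the log-likelihood ratio of $\beta+u/n$ against $\beta$ is
$$\frac{u^\top}n\Big\{\sum_{x\in\mathbf X}\mathbf z(x)-n\sum_{L\in\Phi}R(\mathbf ze^{\beta^\top\mathbf z})(L)\Big\}-\frac1{2n}\sum_{L\in\Phi}R\{(u^\top\mathbf z)^2e^{\beta^\top\mathbf z}\}(L)+o_{\rm P}(1).$$
The first term converges in law to $\mathcal N(0,u^\top\mathbf Hu)$, and the second in probability to $-u^\top\mathbf Hu/2$. This is local asymptotic normality with information $\mathbf H$. By Hájek's theorem, $\mathcal N(0,\mathbf H^{-1})$ then gives the local asymptotic minimax risk for bounded bowl-shaped losses (van der Vaart, 1998, Chapter 8). ∎
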